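# Margin-Based Selective Sampling Needs Its Adversarial Threshold Even on I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study how far the query threshold of the *Selective Sampler* of Dekel, Gentile and Sridharan [4] can be lowered. This online classifier fits regularized least squares to the labels it has queried. It asks for a new label when its squared margin is at most $\beta_t$ times a variance estimate, and we call $\beta_t$ the *width*. In [4] the width contains a log-determinant, which is at least of order $d$ once $d$ directions have been explored. This term is the reason why the label bound at margin $\epsilon$ is $\tilde O(d^2/\epsilon^2)$ rather than $\tilde O(d/\epsilon^2)$.

The log-determinant protects against an adaptive adversary. The authors leave open whether the resulting dependence on $d$ is tight. In a footnote on their multiple teacher algorithm, they also assert that an adversarial analysis is needed even for i.i.d. instances. This could be a limitation of the proof only. On i.i.d. data the sole source of adaptivity is the query rule, and at width $\beta$ typical noise moves a margin by only a fraction $1/\sqrt\beta$ of the threshold.

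We show that the log-determinant is needed on i.i.d. data with a hard margin, already with one teacher. If it is divided by a suitable power of its own logarithm, the regret grows linearly from polynomial to stretched-exponential horizons. If the width is replaced by any constant below $d^{1-c}$, the expected regret grows linearly from a polynomial horizon onwards. In both cases the slope is inverse polynomial in $d$. It follows that every constant width has either nearly linear regret or label complexity $\Omega(d^{2-c}/\epsilon^2)$, for $\epsilon\le d^{-1/2}$ and a suitable range of horizons. These are lower bounds for the algorithm, not for the problem. When $\epsilon$ is known and the instances are fixed in advance, the rule of [3], which ignores the labels, needs only $\tilde O(d/\epsilon^2)$ queries.

Later versions of the margin rule [9, 10] keep a width of order $d$ for linear classes, as does the self-normalized bound of [1]. Whether sequential designs require such widths was asked in [11]. The closest results are those of Lattimore [6], who proves that they do in continuous time, and the lower bounds of [5, 8]. Those works construct a design rule that observes the responses and chooses covariates so as to bias the estimate. We borrow from them, and from the optional stopping example in [7, Chapter 20], the idea of adding up small biases from many coordinates. In our setting, however, the rule is given, it can only accept or reject one instance per round, and the instances cannot even be ordered. For LinUCB, [2] shows that a sufficiently small radius gives linear regret on a planar polytope. Our examples defeat widths nearly as large as the dimension. Their main new ingredient is a way to make a bias in the estimate impose an order on i.i.d. instances, which then produces a larger bias.

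## 2 The i.i.d. case: setting, algorithm and results

A *source* consists of a distribution on the unit ball of $\mathbb R^d$ and a vector $u$ with $\|u\|\le1$. The instances $x_t$ are i.i.d. Given the instances, the labels $y_t\in\{-1,+1\}$ are independent with means $\Delta_t=u^\top x_t$. The source has *margin* $\epsilon$ if $|\Delta_t|\ge\epsilon$ almost surely. The regret and the number of queries are
$$R_T=\sum_{t\le T}|\Delta_t|\,\mathbb 1\{\hat y_t\Delta_t<0\},\qquad N_T=\sum_{t\le T}Z_t .$$

> **Algorithm 1** (the Selective Sampler of [4], with widths $\beta_t$)
>
> Start from $w_0=0$ and $A_0=I$. In round $t$:
> 1. Compute $\hat\Delta_t=w_{t-1}^\top x_t$ and predict $\hat y_t=\operatorname{sgn}\hat\Delta_t\in\{-1,+1\}$.
> 2. Set $\theta_t^2=\beta_t\,x_t^\top A_{t-1}^{-1}x_t$ and $Z_t=\mathbb 1\{\hat\Delta_t^2\le\theta_t^2\}$. Query $y_t$ if $Z_t=1$.
> 3. Set $A_t=A_{t-1}+Z_tx_tx_t^\top$ and $w_t=A_t^{-1}(A_{t-1}w_{t-1}+Z_ty_tx_t)$.

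The original algorithm also projects $w_{t-1}$ before an update with $|\hat\Delta_t|>1$. No such update occurs on the events considered below, so our results hold with or without that step.

The width in [4] is
$$\beta_t=1+4g(t-1)+36\log(t/\delta),\qquad g(t)=\sum_{i\le t}Z_i\,x_i^\top A_i^{-1}x_i,$$
where $\frac12\log\det A_t\le g(t)\le\log\det A_t$. At margin $\epsilon$ it guarantees $R_T=\tilde O(d/\epsilon)$ and $N_T=\tilde O(d^2/\epsilon^2)$. Our first theorem says that the term $4g$ can hardly be reduced. Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let $F\ge0$ be nondecreasing. Suppose that, for some $\alpha>0$ and all large $g$,*
$$\alpha\le gF'(g)/F(g)\le1,\qquad F(g)\le g/\log^{20}g .$$
*Fix $\delta\in(0,1)$ and let $\beta_t=1+F(g(t-1))+36\log(t/\delta)$. For every large $d$ there is a source in $\mathbb R^d$ with margin $1/(2\sqrt d)$ on which, with probability at least $0.9$,*
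$$R_T\ge d^{-C}\,T\qquad\text{for all } d^{C}\le T\le\exp(d^{\alpha/4}).$$

The proof exploits the growth of $\beta_t$. One might hope to escape by fixing the width in advance, as a function of $d$, $T$ and $\epsilon$. Our main result rules this out.

**Theorem 2.** *For every sufficiently large $\beta$ and every integer $1\le G\le\log\beta$, there is a source with margin $1/(8\log^2\beta)$, in dimension at most*
$$\beta^{1+1/(2G)}\log^{13}\beta,$$
*on which the following holds with probability at least $0.9$. Algorithm 1 with $\beta_t\equiv\beta$ makes finitely many queries, and $R_T\ge\beta^{-CG}\,T$ for all $T\ge\beta^{CG}$.*

A fixed $G$ defeats the width $d^{1-c}$ at polynomial horizons. The choice $G=\lfloor\log\beta\rfloor$ defeats the width $d/\log^{14}d$ at horizon $\exp(O(\log^2d))$.

**Corollary 3.** *Fix $c\in(0,1/3]$. Let $d$ be large, $d^{C/c}\le T\le e^{\sqrt d}$ and $d/\sqrt T\le\epsilon\le1/\sqrt d$. For every constant width $\beta\ge0$, there is a source in $\mathbb R^d$ with margin $\epsilon$ on which*
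$$\mathbb E R_T\ge T^{0.9}\qquad\text{or}\qquad \mathbb E N_T\ge \frac{d^{2-c}}{5\epsilon^2}.$$

The examples are built from pairs of instances proportional to $f+e_j$ and $f-e_j$, with equal true margins. A query on either one lowers the variance of both. Near the threshold, all queries therefore go to the member whose margin is underestimated. If many pairs are kept near the threshold while further queries are forced, the residuals have a common sign and add up to a large bias.

In Theorem 1, the growing width forces these queries. At constant width, we need a long sequence of instances with slowly decreasing margins, processed in order. Making each much rarer than its predecessor would require a superpolynomial horizon. Instead, we use an existing bias to hide later instances from the query rule, and arrange for each stage to uncover the next. The bias produced exceeds the bias consumed, and we repeat this $G$ times.

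## 3 The common construction: priorities and the query rule

Let $m$ be large, and put
$$L=\log m,\qquad\kappa=L^{-5},\qquad\nu=L^{-2},\qquad n=\beta L^4,\qquad\zeta=\sqrt{2/\pi}.$$
In Theorem 2, $\beta$ is the given width. In Theorem 1 it is defined before Lemma 5. In both cases $m^{\Omega(1)}\le\beta\le m$. Asymptotic notation refers to $m\to\infty$ and is uniform over rounds and indices. For Theorem 1 it may depend on $F$ and $\delta$. "Whp" means with probability $1-o(1)$. We write $\xi_t=y_t-\Delta_t$ and $q(x)=x^\top A^{-1}x$, dropping the time index of $A$ and $w$.

Take orthonormal vectors $f,e_1,\dots,e_J$, where $m\le J\le2Lm$. Take a *control space* $H$ orthogonal to them, containing a unit vector $x^*$. Let $u=f/L-x^*/2$. An instance of *cell* $j$ has the form
$$x=\frac{cf+se_j}{L}+\frac h{\sqrt n},\qquad c=e^{-\ell/\sqrt\beta},$$
with *sign* $s=\pm1$, *depth* $0\le\ell\le\kappa\sqrt\beta$, and *control* $h\in H$ with $\|h\|\le1$. Its margin is at least $1/(2L^2)$. The $2J$ *base* instances are those with $\ell=0$ and $h=0$. Our goal is to make the algorithm confidently wrong on $x^*$.

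### Priorities

The support will have at most $m^2$ points, divided into classes $0,\dots,Q$. Class $0$ consists of the base instances, and class $Q$ of $x^*$ alone. A point of class $k$ has probability proportional to $m^{-6k}$. A point is *active* in a round if it would be queried on arrival.

**Lemma 4.** *Whp the following hold.*

*(a) The first $m^3$ arrivals are base instances.*

*(b) Each of the first $m^3$ queries comes from the smallest class containing an active point.*

*(c) For every $T\ge m^{12Q+9}$: if up to round $T$ there are fewer than $m^3$ queries, and $w^\top x^*>0$ in all rounds with no active point, then $R_T\ge m^{-6Q-2}T/8$.*

*Proof.* An arrival lies outside class $0$ with probability at most $m^{-4}$. Given the past and the event that a query occurs, the same bound applies to the probability that it comes from a nonminimal active class. This proves (a) and (b).

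Every point has probability at least $p=m^{-6Q-2}$. By Markov's inequality, whp at most $m^{6Q+6}$ rounds before the $m^3$-th query have an active point. By Chernoff's bound, whp $x^*$ arrives at least $pT/2$ times by round $T$, for all $T\ge m^{12Q+9}$. At least $pT/4$ of these rounds have no active point, and each costs $1/2$. ∎

### The warm-up

Consider the *passive run*, which receives uniform base instances and queries all of them. Let $t_0$ be the first $t$ with $t\ge(1-2\kappa)JL^4\beta_t$ in this run, and let $\beta=\beta_{t_0}$. Both depend on the instances only. Define
$$z_j=n^{-1/2}\sum_{t\le t_0\text{ in cell }j}s_t\xi_t .$$
Let $n_j$ be the current number of queries in cell $j$.

**Lemma 5.** *Whp, Algorithm 1 agrees with the passive run up to round $t_0$, with $|\hat\Delta_t|<1$ throughout, and:*

*(a) each base instance has been queried $(1-2\kappa\pm\kappa/2)\,n/2$ times at round $t_0$;*

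*(b) $\max_j|z_j|=O(\sqrt L)$, and the mean of $|z_j|$ is $\zeta+o(1)$ on each of at most $2L$ prescribed groups of $m$ cells;*

*(c) for the widths of Theorem 1, with $J=m$, we have $g(t_0)=\Theta(mL)$ and $\beta=\Theta(F(mL))$.*

*Proof.* By Bernstein's inequality, whp each base instance occurs $(1\pm\kappa/4)\,t/(2J)\pm L^7$ times in the first $t$ rounds, for all $t\le m^3$. Also, whp no cell occurs more than $L$ times in the first $\sqrt m$ rounds.

For the widths of Theorem 1, use $\prod_j(1+n_j/L^2)\le\det A_t\le(1+t)^{m+1}$. This gives $\beta_t\le m$ for $t\le m^3$. For $t>\sqrt m$ it gives $g(t-1)\ge m^{1/3}$, and hence $\beta_t\ge m^{\Omega(1)}$. Thus $m^{1+\Omega(1)}\le t_0\le m^3$, and the same determinant bounds give (c). Part (a) now follows for both kinds of width.

Given the instances, the $z_j$ are independent normalized sums of bounded independent terms, with variance $1-o(1)$. Hoeffding's inequality bounds their maximum, and the central limit theorem gives $\mathbb E|z_j|=\zeta+o(1)$. Chebyshev's inequality completes (b).

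It remains to check the query condition. If $x_t$ is in cell $j$, then $q(x_t)\ge1/(n_j+L^2)$ by Cauchy–Schwarz. Since $\Delta_t=L^{-2}$ and $w-u=A^{-1}(\sum_i\xi_ix_i-u)$,
$$|\hat\Delta_t|\le\sqrt{q(x_t)}\,\Big(L^{-2}\sqrt{n_j+L^2}+L^{-1}+|\chi_t|\Big),$$
where $\chi_t$ is $1$-subgaussian given the instances. Whp $|\chi_t|=O(\sqrt L)$ for all $t\le t_0$.

If $\beta_t\ge m^{\Omega(1)}$ and $t\le t_0$, then $n_j+L^2\le(1-\kappa)L^4\beta_t$, so the bracket is below $\sqrt{\beta_t}$. This leaves the rounds $t\le\sqrt m$ of Theorem 1. For $L/2<t\le\sqrt m$, whp the bracket is always at most $3\sqrt{\log t}+o(1)<\sqrt{\beta_t}$. For $t\le L/2$ we have directly $|\hat\Delta_t|\le\sqrt{q(x_t)}\,t\sqrt2/L\le\theta_t$.

Finally, $q(x_t)\le2/L^2$ gives $|\hat\Delta_t-\Delta_t|=o(1)$. Lemma 4(a) couples the two runs. ∎

Queries after $t_0$ are called *late*. We will use polynomially many sums of $\xi_t$ over queries, with coefficients in $[-1,1]$ that are known before the label is drawn. By Azuma's inequality and a union bound, whp all of them satisfy
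$$\text{a sum with }K\le m^3\text{ nonzero coefficients is }O(\sqrt{KL}).\tag{1}$$
From now on we work on this event and on those of Lemmas 4 and 5.

### The query rule after the warm-up

Put $v_j=\sqrt n\,w^\top e_j/L$ and $v_0=\sqrt n\,w^\top f/L-\sqrt\beta$. The scaled residual of a past query in cell $j$, at the current $w$, is
$$\varrho=\sqrt n\,(y-w^\top x)=\sqrt n\,\xi-cv_0-sv_j-h^\top(w-u).$$
As long as $x^*$ has not been queried, the normal equations $w=\sum x\,(y-w^\top x)$ read
$$L^2v_j=\sum_{\text{cell }j}s\varrho,\qquad L^2(\sqrt\beta+v_0)=\sum c\varrho,\qquad w_H=\frac1n\sum h\varrho. \tag{2}$$
Define the *clock* of cell $j$ and the *drift* of the width by
$$\phi_j=\tfrac12\sqrt\beta\,\log(n_j/n),\qquad\psi=\tfrac12\sqrt\beta\,\log(\beta_t/\beta).$$
Both are nondecreasing, and the clocks are negative at $t_0$. While $n_j\le(1+\kappa)n$, a late query advances its cell's clock by $(1+o(1))\sqrt\beta/(2n)$.

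**Lemma 6.** *Suppose that, in a round after $t_0$, $x^*$ is unqueried and $n_j\le(1+\kappa)n$ for all $j$. Then*
$$A\succeq\frac1{3n}\sum_{\text{late cell queries}}hh^\top. \tag{3}$$
*Suppose also that every control queried so far has $|h^\top w|\le L^2$ and $\sqrt\beta\,q(h)\le16\nu$. Then $v_0=O(\nu)$ and $v_j=z_j+O(\nu)$. A cell instance with $|h^\top w|\le\kappa\sqrt\beta$ is active if and only if*
$$\phi_j\le\psi+\ell-sz_j-h^\top w+O\big(\nu+\kappa|h^\top w|+\sqrt\beta\,q(h)\big). \tag{4}$$
*Such an instance has $0<w^\top x<1$ and $q(x)=O(1/n)$, and querying it moves $w$ by $O(n^{-1/2})$.*

*Proof.* Each cell has at most $4\kappa n$ late queries, and at least $n/3$ warm-up queries of each of its base instances $x_{j,\pm}$. For a late query $x$ in cell $j$,
$$h/\sqrt n=x-\tfrac{c+s}2\,x_{j,+}-\tfrac{c-s}2\,x_{j,-}.$$
Hence $hh^\top/n\preceq3(xx^\top+x_{j,+}x_{j,+}^\top+x_{j,-}x_{j,-}^\top)$, and summing gives (3). The warm-up queries also give $A\succeq\frac{2Jn}{3L^2}ff^\top$, so $q(f/L)=O(1/(mn))$.

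In each cell, $\sum sc=O(\kappa n)$ by Lemma 5(a). Moreover, $\sqrt n\sum s\xi=n(z_j+O(\nu))$ by (1). The first two equations in (2) therefore give
$$v_j=z_j+O(\nu+\kappa|v_0|),\qquad v_0=O\big(\nu+\kappa\max_{j\ge1}|v_j|\big).$$
These imply the stated estimates for $v_0$ and $v_j$. Consequently
$$\sqrt n\,w^\top x=c\sqrt\beta+sz_j+h^\top w+O(\nu). \tag{5}$$

For the variance, let $x'=x-\frac{x^\top e_j}{e_j^\top Ae_j}Ae_j$. Since $x'\perp e_j$, we have $q(x)=1/(n_j+L^2)+q(x')$. Here $x'=c'f/L+(h-\bar h)/\sqrt n$, where $|c'|\le2$ and $\bar h$ is a combination of queried controls whose absolute coefficients sum to at most $1$. Thus
$$n\,q(x)=\frac n{n_j}\Big(1+O\big(\nu/\sqrt\beta+q(h)\big)\Big). \tag{6}$$
Substitute (5) and (6) in $w^\top x\le\sqrt{\beta_tq(x)}$, take logarithms and multiply by $\sqrt\beta$. This gives (4). Finally, an update moves $w$ by at most $|y-w^\top x|\sqrt{q(x)}$. ∎

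## 4 The data-dependent width case: proof of Theorem 1

Take $m=J=\lfloor d/2\rfloor$ and $H=\operatorname{span}(x^*)$. Add $\lceil m/L^7\rceil$ new orthonormal vectors, called *fillers*, and give $u$ the coordinate $1/(2\sqrt m)$ along each. They affect the other coordinates only through $\beta_t$. Class 1 consists of the *marked* instances
$$\frac{cf\pm e_j}{L}+\frac{L^7}{m}\,x^*,\qquad c=\exp\Big(-\frac1{L\sqrt{F(mL)}}\Big).$$
Class 2 consists of the fillers, and $Q=3$. By Lemma 5(c), $\Omega(m^\alpha)\le\beta\le O(m/L^{19})$. Marked instances have depth $\gamma=\Theta(1/L)$ and control $\mu x^*$, where $\mu=L^9\sqrt\beta/m$. Note that $\sqrt\beta\,\mu^2=o(\nu)$.

By Hoeffding's inequality, whp the first $k$ queried labels of each filler sum to at least $k/(4\sqrt m)$, for all $k\ge100mL$. So each filler is queried $O(m\beta)$ times while $\beta_t=O(\beta)$, and contributes $O(L)$ to $g$. An unqueried filler is active, and its first query contributes $1/2$.

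We consider the rounds $t_0<t\le\exp(d^{\alpha/4})$, up to the first query of $x^*$, if there is one.

**Lemma 6 applies.** We show by induction that
$$n_j\le(1+\kappa)n,\qquad\psi\le\kappa\sqrt\beta,\qquad\mu|w^\top x^*|\le\nu.$$
Under these hypotheses there are $o(m^3)$ queries, and $g$ has grown by $O(\kappa m)$ since $t_0$. The assumption on $F'$ and the bound on $t$ show that, over any interval of rounds,
$$\text{increase of }\psi=\Theta\Big(\frac{\sqrt\beta}{mL}\Big)\cdot(\text{increase of }g)+o(\nu). \tag{7}$$
Hence $\psi=O(\kappa\sqrt\beta/L)$. By (4),
$$\phi_j\le\psi+\gamma+|z_j|+O(\nu), \tag{8}$$
so $n_j\le(1+o(\kappa))n$. By (1) and (2), $\mu|w^\top x^*|=O(\mu^2\kappa m\sqrt L)=o(\nu)$. Each bound improves on its hypothesis by more than the effect of one round, which closes the induction.

**Marked queries have the required sign.** When a marked instance is queried, both base instances of its cell are inactive. Thus $\phi_j\ge\psi+|z_j|-O(\nu)$. Comparing with (4) for the marked instance gives $-sz_j=|z_j|+o(1)$. Its residual is therefore $\sqrt n\,\xi+|z_j|+o(1)$ at all later times.

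**There are many marked queries.** Consider an interval containing at most one filler query. A cell query adds $O(1/n)$ to $g$. By (7), the increase of $\psi$ is at most $o(\nu)$ plus $O(1/L)$ times the largest increase of a clock.

At a filler query all marked instances are inactive, so (8) is an equality up to $O(\nu)$. Until the next filler query, each clock thus increases by at most $O(\nu)$ more than $\psi$ does. It follows that $\psi$ increases by only $O(\nu)$. Since $\nu=o(\gamma)$, no base instance is active after the first filler query. The same argument, started when class 0 is first inactive, shows that marked queries before the first filler query advance each clock by $O(\gamma)$.

Now take a round in which classes 0, 1 and 2 are inactive. All fillers have been queried. By (7), $\psi$ has grown by some $\Psi=\Omega(\sqrt\beta/L^8)$ since the first filler query. Each cell has therefore received $(2+o(1))n\Psi/\sqrt\beta$ marked queries. By (1), (2) and Lemma 5(b),
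$$w^\top x^*=(2\zeta+o(1))\,\frac{\mu m\Psi}{\sqrt\beta}=\Omega(L\sqrt\beta)>\sqrt{\beta_t}.$$
Since $q(x^*)\le1$, the point $x^*$ is inactive and misclassified. By Lemma 4(b) it is never queried in our range of rounds, and Lemma 4(c) finishes the proof. ∎

## 5 The constant width case: proofs of Theorem 2 and Corollary 3

### The source

Here $\psi=0$. Take $m=\lceil\beta^{1+1/(2G)}\log^{11}\beta\rceil$, so that $L\le2\log\beta$ and $m\ge L^{10}\beta^{1+1/(2G)}$. There are $G$ *generations*, and generation $r$ has $P_r$ stages, where
$$P_r=\big\lceil(\sqrt\beta/L^7)^{(r-1)/G}\big\rceil\quad(1\le r\le G),\qquad P_{G+1}=1.$$
Let $H=H_2\oplus\dots\oplus H_{G+1}$ be an orthogonal sum, where $H_r$ has orthonormal basis $b_{r,1},\dots,b_{r,P_r}$. Put $\bar b_r=P_r^{-1/2}\sum_kb_{r,k}$ and $x^*=\bar b_{G+1}$. Generation $r$ will create a bias $B_r$ along $\bar b_{r+1}$. Set
$$a=\frac1{L^2\beta^{1/4}},\qquad B_r=\frac{3\sqrt{P_{r+1}}}a\ \ (r<G),\qquad B_G=2\sqrt\beta,$$
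$$\Lambda_r=\frac{2mP_r}{3L\sqrt\beta},\qquad\mu_r=\frac{B_r}{\zeta\Lambda_r}.$$
We have $P_{r+1}/P_r\le2\beta^{1/(2G)}$ and $\sqrt\beta/P_G\le L^7\beta^{1/(2G)}$. It follows that
$$\mu_rB_r=O(\nu),\qquad\sqrt\beta\,\mu_r^2=O(\nu^2),\qquad\Lambda_r\ge\sqrt\beta. \tag{9}$$

Each generation has its own $m$ *worker* cells. Each generation $r\ge2$ also has its own $m$ *driver* cells, so $J=(2G-1)m$. Within a generation $r\ge2$, write $P=P_r$ and $p_k=a(b_{r,1}+\dots+b_{r,k})$, with $p_k=0$ for $k\le0$. For each $1\le k\le P$, include all instances of the following three types.

| Type | Cells | Sign | Depth | Control |
|---|---|---|---|---|
| $\mathsf D_k$ | driver | $+1$ | $Lk$ | $Lp_k$ |
| $\mathsf W_k$ | worker | $\pm1$ | $k/(3L)$ | $p_k/L+\mu_r\bar b_{r+1}$ |
| $\mathsf T_k$ | driver | $+1$ | $L(k-1)$ | $L(2p_{k-1}-p_{k-2}-ab_{r,k}/4)$ |

Generation 1 has only the type $\mathsf W_1$, with $p_1=0$, and this is class 1. Then come generations $2,\dots,G$, each with three classes in this order: all its $\mathsf D$ types, all its $\mathsf W$ types, all its $\mathsf T$ types. Thus $Q=3G-1$.

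The dimension is at most $2Gm$, within the bound of Theorem 2. The requirements of Section 3 on depths, norms and support size follow from $P_r\le2\sqrt\beta/L^7$ and (9).

The types are meant to work as follows. The bias along $b_{r,k}$ keeps stages $k,k+1,\dots$ inactive. The trigger $\mathsf T_k$ reduces this bias until $\mathsf D_k$ becomes active. Queries of $\mathsf D_k$ remove the rest, which releases $\mathsf W_k$ and the next trigger. Queries of $\mathsf W_k$ build the bias for the next generation.

### The invariant

A generation *opens* in the first late round in which all classes preceding its own are inactive. None of its types is queried earlier. For this purpose we treat $x^*$ as generation $G+1$.

Let $\gamma_\tau=L$ if $\tau$ is a $\mathsf D$ or $\mathsf T$ type, and $\gamma_\tau=1/L$ if it is a $\mathsf W$ type. Define
$$\omega(\tau)=\frac{a^2\gamma_\tau^2}{n}\cdot\#\{\text{queries of type }\tau\},\qquad M=\frac{2m}{L\beta}\ge L^9 .$$
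We call $\omega(\tau)$ the *weight* of $\tau$. A round is *quiet* for an open generation if none of its $\mathsf D$ instances is active. Its $\mathsf W$ and $\mathsf T$ types are queried only in quiet rounds.

The *frontier* $i$ of a generation $r\ge2$ starts at $1$. At the start of a quiet round, it increases by one if $i\le P$ and $\omega(\mathsf D_i)\ge M/2$. For generation 1 we set $i=2$ permanently.

We prove by induction over the late rounds that:

- **(I1)** The point $x^*$ is unqueried, all $n_j\le(1+\kappa)n$, all queried controls have $|h^\top w|\le L^2$, and $\mu_r|\bar b_{r+1}^\top w|\le L^{-3/2}$ for all $r$.
- **(I2)** In each generation $r\ge2$, the types $\mathsf D_k,\mathsf T_k$ with $k>i$ and $\mathsf W_k$ with $k\ge i$ are unqueried. For all $k$, $\omega(\mathsf T_k)\le40$ and $\omega(\mathsf W_k)\le M/L^6$.

Both hold just after $t_0$. Assume that they have held up to the present round.

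By (3), $q(p_k)\le3a^2/\omega(\mathsf D_k)\le a^2$ for $1\le k<i$. Since $A\succeq I$, it follows that $\sqrt{q(p_k)}\le a(1+\sqrt{k-i+1})$ for $k\ge i$. Together with $\sqrt\beta\,a^2L^2=\nu$ and (9), this verifies the hypotheses of Lemma 6.

Define the output of generation $r$ by
$$\Phi_r=\frac{\mu_r}n\sum_{\mathsf W\text{ queries of generation }r}\varrho .$$
Steps 1–4 treat the generations in order, over all rounds so far in which they are open. For $r\ge2$ we use the following fact, which Step 4 supplies from generation $r-1$:
$$\bar\eta:=a\Phi_{r-1}/\sqrt{P_r}\in[2.9,\,3.1]\quad\text{once generation }r\text{ is open}. \tag{10}$$
Only this interval is passed on, so errors do not accumulate across generations. Generation 1 needs only the worker rule of Step 2, with $\pi_1=0$, and Step 4.

### Step 1: the control coordinates

Put $\pi_k=p_k^\top w$ and $\eta_k=\pi_k-\pi_{k-1}$. The $H_r$-part of the control of type $\tau$ has inner product $\gamma_\tau\lambda_\tau$ with $w$, where
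$$\lambda_{\mathsf D_k}=\lambda_{\mathsf W_k}=\pi_k,\qquad\lambda_{\mathsf T_k}=\pi_{k-1}+\eta_{k-1}-\eta_k/4 .$$
For a query of type $\tau$, Lemma 6 and (I1) give $\varrho+\gamma_\tau\lambda_\tau=\sqrt n\,\xi+O(\sqrt L)$. Let $\sigma_\tau$ be $a^2\gamma_\tau/n$ times the sum of these quantities over the queries of type $\tau$. By (1),
$$\sigma_\tau=O\Big(\omega(\tau)\sqrt L/\gamma_\tau+a\sqrt{L\,\omega(\tau)}\Big).$$
This is $o(1+\omega(\tau))$ for $\mathsf D$ and $\mathsf T$ types, and $o(M)$ for $\mathsf W$ types.

With $\bar\eta$ and the $\sigma_\tau$ held fixed, the $H_r$-part of (2) says that $(\pi_1,\dots,\pi_P)$ is the stationary point of
$$\sum_k(\eta_k-\bar\eta)^2+\sum_\tau\big(\omega(\tau)\lambda_\tau^2-2\sigma_\tau\lambda_\tau\big).$$
No queried type of this generation involves $\eta_k$ for $k>i$, so these increments equal $\bar\eta$. Let $\Pi=\max_{k\le\min(i,P)}|\pi_k|$. For $k<i$, the equation for $\pi_k$ is
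$$\big(\omega(\mathsf D_k)+\omega(\mathsf W_k)\big)\pi_k=o\big(\omega(\mathsf D_k)\big)+O(1+\Pi),$$
which gives $|\pi_k|=o(1+\Pi)$. If $i\le P$, the equation for $\pi_i$ is
$$\big(1+\omega(\mathsf D_i)+\omega(\mathsf T_i)/16\big)\pi_i=\bar\eta+o\big(1+\omega(\mathsf D_i)\big)+O(|\pi_{i-1}|+|\pi_{i-2}|).$$
Hence $\Pi=O(1)$, and
$$\pi_k=o(1)\ \ (k<i),\qquad\pi_i=\frac{\bar\eta}{1+\omega(\mathsf D_i)+\omega(\mathsf T_i)/16}+o(1),\qquad\eta_k=\bar\eta\ \ (k>i). \tag{11}$$

### Step 2: the activity rules

By (11), every control of the generation has $|h^\top w|=O(LP)=o(\kappa\sqrt\beta)$, so (4) applies. Rescale the clocks as $X_j=\phi_j/L$ in driver cells and $Y_j=L(\phi_j-|z_j|)$ in worker cells. Up to an error $o(1+(k-i)_+)$, the conditions for being active are
$$\begin{aligned}
\mathsf D_k:&\quad X_j\le k-\pi_k,\\
\mathsf T_k:&\quad X_j\le k-1-\pi_{k-1}-\eta_{k-1}+\eta_k/4,\\
\mathsf W_k:&\quad Y_j+L(|z_j|+sz_j)\le k/3-\pi_k .
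\end{aligned} \tag{12}$$
Base instances obey the first and third rules with $k=0$, also before the generation opens.

### Step 3: the stages run in order

Every driver cell satisfies
$$X_j\ge i-1-o(1). \tag{13}$$
At opening, this holds because the base instances are inactive. When the frontier leaves $k$, it holds because $\mathsf D_k$ is inactive and $\pi_k=o(1)$. In between, clocks do not decrease.

For $k>i$ we have $\pi_k\ge2.9(k-i)-o(1)$. By (12) and (13), $\mathsf D_k$ is then inactive.

By (I2), (11) and (12), each query of $\mathsf D_k$ or $\mathsf T_k$ was made at $X_j\le k+o(1)$, and each base query at $X_j\le o(1)$. So only $\mathsf D_i$ and $\mathsf T_i$ can have advanced a driver clock beyond $i-1+o(1)$. Queries of total weight $\omega$ advance the mean of the $X_j$ by $(1+o(1))\,\omega/M$.

Consider a quiet round in which $i\le P$ after the frontier update. Then $\omega(\mathsf D_i)<M/2$, and inactivity of $\mathsf D_i$ gives
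$$i-\pi_i-o(1)\ \le\ \operatorname{mean}_jX_j\ \le\ i-1+\omega(\mathsf D_i)/M+o(1).$$
Thus $\pi_i\ge1/2-o(1)$, and (11) forces $\omega(\mathsf D_i)=O(1)$. Substituting this back and using (11) again, we obtain
$$\pi_i\ge1-o(1),\qquad\omega(\mathsf T_i)\le35,\qquad\operatorname{mean}_jX_j\le i-1+o(1). \tag{14}$$

In a quiet round, the right side of the rule for $\mathsf T_k$ is therefore:

- at most $i-2+o(1)$ if $k<i$;
- at most $i-1-0.2(k-i)$ if $k>i$;
- at least $i-3/4-o(1)$ if $k=i$.

By (13), the only trigger type that can be queried is $\mathsf T_i$. By (14), some instance of $\mathsf T_i$ is active in every quiet round with $i\le P$. In particular, generation $r+1$ cannot open until the frontier of generation $r$ is $P+1$.

### Step 4: the workers produce the next bias

Every worker cell satisfies
$$Y_j\ge(i-2)/3-o(1). \tag{15}$$
For $i\le2$, this holds because the base instances were inactive at opening. For $i>2$, consider the period when the frontier was $i-1$. While $\mathsf T_{i-1}$ and $\mathsf D_{i-1}$ were both unqueried, we had $\pi_{i-1}\ge2.9-o(1)$, so $\mathsf D_{i-1}$ was inactive. Hence $\mathsf T_{i-1}$ was queried during that period. By priority, $\mathsf W_{i-2}$ was inactive at that moment, which gives (15).

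By (11), (14) and (15), all $\mathsf W_k$ with $k\ge i$ are inactive in quiet rounds. A query of $\mathsf W_k$ thus has $k<i$, and at that time
$$\frac{k-1}3-o(1)\ \le\ Y_j\ \le\ Y_j+L(|z_j|+sz_j)\ \le\ \frac k3+o(1).$$
This has two consequences. First, $-sz_j=|z_j|+o(1)$. By (11), (I1) and Lemma 6, the residual of this query is $\sqrt n\,\xi+|z_j|+o(1)$ from then on. Second, each cell receives at most $(1+o(1))\,2n/(3L\sqrt\beta)$ queries of $\mathsf W_k$. Using (1), (9) and Lemma 5(b), we get
$$\omega(\mathsf W_k)\le\big(\tfrac13+o(1)\big)M/L^6,\qquad|\Phi_r|\le(1+o(1))\,\mu_r\zeta\Lambda_r=(1+o(1))B_r. \tag{16}$$

When generation $r+1$ opens, $i=P+1$ and $\mathsf W_P$ is inactive, so $Y_j\ge P/3-o(1)$. Base queries occur only at $Y_j\le o(1)$. From then on, each worker cell has therefore received $(1+o(1))\,2nP/(3L\sqrt\beta)$ queries of $\mathsf W$ types, and
$$\Phi_r=(1+o(1))B_r. \tag{17}$$
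For $r<G$, this proves (10) for the next generation.

### Step 5: closing the induction

All clocks are at most $O(LP_G)=o(\kappa\sqrt\beta)$, so $n_j\le(1+o(\kappa))n$. By (11), every control that has been queried, or that can be queried in this round, has $|h^\top w|=O(L)$.

If $r=G$, or if generation $r+1$ is not open, then $\bar b_{r+1}^\top w=\Phi_r$ by (2). Otherwise, (11) for generation $r+1$ gives $|\bar b_{r+1}^\top w|=O(\sqrt{P_{r+1}}/a)$. In either case $\mu_r|\bar b_{r+1}^\top w|=O(\mu_rB_r)=O(\nu)$.

One cell query moves $w$ by $O(n^{-1/2})$ and changes a weight by $o(1)$. With (14) and (16), this shows that the numerical bounds of (I1) and (I2) survive the present round. Steps 3 and 4 show that no type forbidden by (I2) is queried.

Finally, suppose that all points other than $x^*$ are inactive. Then (17) gives
$$w^\top x^*=\Phi_G=(2+o(1))\sqrt\beta>\sqrt{\beta\,q(x^*)} .$$
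So $x^*$ is inactive and misclassified, and by Lemma 4(b) it is never queried. This completes the induction.

The total number of queries is at most $2Jn<m^3$. Lemma 4(c), with $Q=3G-1$ and $m\le\beta^2$, proves Theorem 2. ∎

### Proof of Corollary 3

Let $b=d^{1-c}$ and $G=\lceil1/c\rceil$. Let $\beta_1\ge e^G$ be a constant above which Theorem 2 applies. There are three cases.

If $\beta_1\le\beta<b$, the source of Theorem 2 fits in $\mathbb R^d$ and has margin at least $\epsilon$. Its expected regret is at least $d^{-O(1/c)}T\ge T^{0.9}$.

If $\beta<\beta_1$, take $x_t\equiv e_1$ and $u=-e_1/2$. With probability at least $4^{-\beta_1-3}$, the first $\lceil\beta_1\rceil+2$ labels are all $+1$. The algorithm then stops querying with the wrong sign, so $\mathbb ER_T=\Omega(T)$.

If $\beta\ge b$, take $x_t$ uniform on $e_1,\dots,e_d$ and $u=(\epsilon,\dots,\epsilon)$. A coordinate whose $k$ observed labels sum to $S_k$ is active if and only if $S_k^2\le\beta(k+1)$. For $k\le b/(4\epsilon^2)$ we have $k\epsilon\le\sqrt{bk}/2$, so Hoeffding's inequality gives $\Pr(S_k^2>bk)\le2e^{-b/8}$. Since $\log(d/\epsilon)=o(b)$, a union bound shows that, with probability $1-o(1)$, every coordinate stays active for $b/(4\epsilon^2)$ queries. Since $T/d\ge b/\epsilon^2$, with probability $1-o(1)$ every coordinate arrives that often. Hence $\mathbb EN_T\ge bd/(5\epsilon^2)$. ∎
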